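# Outlier-Robust Regression from Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active regression, the learner sees $n$ feature vectors in $\mathbb R^d$, pays for each label it reads, and must minimize the loss on all $n$ points to within a factor $1+\varepsilon$. For the Huber and Tukey losses, the number of labels needed has remained open: known upper bounds are superlinear in $d$, and the roles of $n$ and of adaptivity were unknown. We determine this number up to factors polylogarithmic in $d/\varepsilon$. First, we tie a robust loss to randomly weighted least squares, in a form resembling the modified Black-Rangarajan duality, and sample rows by their expected leverage scores under the random weights. Secondly, we give a two-round algorithm that reads $\tilde O(d/\varepsilon^2+d\log n/\varepsilon)$ labels for every robust loss kernel. A one-round version reads $\tilde O(d\log n/\varepsilon^2)$ labels, chosen without knowing the kernel. Thirdly, we prove matching adaptive and non-adaptive lower bounds for losses of at most linear growth, including Huber, Tukey, Cauchy and Geman-McClure. Unlike in least squares, the label cost must grow with $n$, and adaptivity provably reduces it.

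## 1 Introduction

Labels are often expensive, and some of them are wrong. Active regression addresses the first difficulty, and M-estimation the second. This paper determines the cost of addressing both.

Let $a_1,\dots,a_n\in\mathbb R^d$ be known features with hidden labels $b_1,\dots,b_n$, and let $f_i(w)=(a_i^\top w-b_i)^2$. Least squares solves

$$\underset{w\in\mathbb R^d}{\text{Minimize}}\quad \sum_{i=1}^n f_i(w). \tag{1}$$

For arbitrary labels, $\Theta(d/\varepsilon)$ of them are necessary and sufficient to solve (1) to within a factor $1+\varepsilon$ (Chen & Price, 2019). This number does not depend on $n$, and all the labels can be requested at once.

When outliers are present, one passes each loss through a concave kernel $\sigma$:

$$\underset{w\in\mathbb R^d}{\text{Minimize}}\quad F(w)=\sum_{i=1}^n \sigma(f_i(w)). \tag{2}$$

Chen & Dereziński (2021) asked for the label complexity of (2), in particular for the Huber and Tukey losses. Musco et al. (2022) gave the first bounds. Up to $\mathrm{poly}(\log n,1/\varepsilon)$ factors, they read $d^{4-2\sqrt2}$ labels for the Huber loss and $d^2$ labels for general losses such as Tukey's. The lower bound they list is $\Omega(d)$. They ask whether the extra factor of $d$ can be reduced, and remark that adaptivity appears to offer little in active regression.

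We work with the kernels of Talak et al. (2025), developed for training with outliers. If the kernel is applied to the loss $f_i$ itself, then (2) is equivalent to a reweighted version of (1). They use the weights to decide which samples to trust. We use different weights to decide which labels to read. Their weights depend on the labels, whereas ours are random weights whose law depends only on $\sigma$ and one scale parameter.

### 1.1 Contribution

Throughout, $\Lambda=\log(2d/\varepsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$ and never a function of $n$.

1. We define *kernel leverage scores* through random row weights. At a given level of the loss, sampling $\tilde O(d/\varepsilon^2)$ rows by these scores preserves differences of $F$, whatever the labels are (Theorem 8). We assume no bound on the features, the labels or the condition number.

2. We solve (2) with $\tilde O(d\log n/\varepsilon^2)$ labels in one round, and with $\tilde O(d/\varepsilon^2+d\log n/\varepsilon)$ labels in two rounds (Theorems 9 and 10).

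3. We prove that both bounds are tight for the usual robust losses (Theorem 14). Thus a second round helps, and further rounds can save only powers of $\Lambda$.

4. For bounded kernels, we show that the dependence on $n$ disappears if one prescribes the inlier fraction in place of the kernel's scale (Corollary 11).

**Table 1.** Label complexity of (2). The earlier bounds omit $\mathrm{poly}(\log n,1/\varepsilon)$ factors.

| Loss | Musco et al. (2022) | Non-adaptive (this paper) | Adaptive (this paper) |
|---|---|---|---|
| Huber | between $d$ and $d^{1.172}$ | $\tilde\Theta(d\log n/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^2+d\log n/\varepsilon)$ |
| Tukey | between $d$ and $d^{2}$ | $\tilde\Theta(d\log n/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^2+d\log n/\varepsilon)$ |

### 1.2 Organization

Section 2 recalls two kinds of weights, and Section 3 states the problem. Section 4 constructs the scores, Section 5 gives the algorithm, and Section 6 states the bounds. Sections 7 and 8 cover earlier work and remaining questions. Proofs are in the appendices.

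## 2 Background: Two Uses of Weights

### 2.1 Weights That Suppress Outliers

We use the kernels of Talak et al. (2025), normalized to vanish at zero. We write $\sigma'$ for the right derivative.

**Definition 1 (Robust Loss Kernel).** A robust loss kernel is a continuous concave function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'(x)\to0$ as $x\to\infty$. Its loss on a residual $t$ is $\rho(t)=\sigma(t^2)$.

**Table 2.** Common kernels.

| Kernel | $\sigma(x)$ |
|---|---|
| Huber | $x$ for $x\le1$, and $2\sqrt x-1$ for $x>1$ |
| Charbonnier | $2\sqrt{1+x}-2$ |
| Cauchy | $\log(1+x)$ |
| Geman-McClure | $x/(1+x)$ |
| Welsch | $1-e^{-x}$ |
| Tukey (truncated) | $\min\{x,1\}$ |
| Tukey (biweight) | $(1-(1-x)_+^3)/3$ |

The modified Black-Rangarajan duality (Black & Rangarajan, 1996; Talak et al., 2025) rests on the identity

$$\sigma(x)=\min_{u\in[0,1]}\ \{ux+\Phi_\sigma(u)\},\qquad \Phi_\sigma(u)=\sup_{y\ge0}\ \{\sigma(y)-uy\}. \tag{3}$$

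The function $\Phi_\sigma$ is called the outlier process. The minimum is attained at $u=\sigma'(x)$, so a sample with a large loss receives a small weight.

### 2.2 Weights That Save Labels

For a vector $v$ and a positive semidefinite matrix $H$, let

$$\mathrm{lev}(v\mid H)=v^\top(H+vv^\top)^+v=\sup_x\frac{(v^\top x)^2}{x^\top Hx+(v^\top x)^2}, \tag{4}$$

with $0/0=0$. This quantity decreases as $H$ increases. The leverage score of $v_i$ among $v_1,\dots,v_n$ is $\mathrm{lev}(v_i\mid\sum_{l\ne i}v_lv_l^\top)$, and these scores sum to the rank of the family. The standard approach to (1) samples rows in proportion to their scores and weights them by the inverse sampling rates.

**Remark 2 (Unknown Weights).** It is natural to compute leverage scores after applying the weights in (3). However, the relevant weights are $\sigma'(f_i(w))$ for $w$ near the optimum, and computing them requires every label.

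## 3 Problem Statement

An algorithm is given $\sigma$, $\varepsilon\in(0,1]$ and $a_1,\dots,a_n$, where $n\ge d$. The labels $b\in\mathbb R^n$ are arbitrary and fixed in advance. With probability at least $2/3$, the algorithm must return $\hat w$ with

$$F(\hat w)\le(1+\varepsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=F(w^*)=\min_wF(w). \tag{5}$$

It is *non-adaptive* if it chooses all its queries before reading any label. Let $Q_{\rm ad}$ and $Q_{\rm na}$ be the smallest worst-case numbers of labels read by adaptive and non-adaptive algorithms that achieve (5).

We measure the distance between two models with the label-free function

$$G(\Delta)=\sum_{i=1}^n\rho(a_i^\top\Delta).$$

We call $\{\Delta:G(\Delta)\le s\}$ the set at *level* $s$. It may be non-convex and unbounded. All the minima we use are nevertheless attained (Lemma 16).

## 4 Leverage Scores for Robust Loss Kernels

### 4.1 A Randomized Analogue of Black-Rangarajan Duality

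We read the outlier process as a distribution function. Let $\mu$ be the measure on $(0,\infty)$ given by

$$\mu((0,\tau])=\Phi_\sigma(\sigma'(\tau))=\sigma(\tau)-\tau\sigma'(\tau).$$

For $\kappa>0$, draw a Poisson process on $(0,\infty)$ with intensity $\mu/\kappa$. Let $U^{(\kappa)}$ be the sum of $1/\tau$ over its points, counted with multiplicity.

**Lemma 3 (Randomized Duality).** *For every $x\ge0$,*

$$\sigma(x)=\int\min\{x/\tau,1\}\,\mu(d\tau). \tag{6}$$

*Moreover, $U^{(\kappa)}$ is finite almost surely, and*

$$(1-1/e)\,\sigma(x)\le-\kappa\log\mathbb E\,e^{-U^{(\kappa)}x}\le\sigma(x). \tag{7}$$

Up to a constant factor, (7) replaces the minimum over weights in (3) by a soft minimum over a random weight. That weight can be drawn before any label is read.

### 4.2 Kernel Leverage Scores

**Definition 4 (Kernel and Universal Scores).** Let $U_1,\dots,U_n$ be independent copies of $U^{(\kappa)}$, and let $\prec$ be a uniformly random order on the rows. Set

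$$\pi_i(\kappa)=\mathbb E\ \mathrm{lev}\Big(\sqrt{U_i}\,a_i\ \Big|\ \sum_{l\ne i}U_la_la_l^\top\Big),\qquad \bar\pi_i=\mathbb E\ \mathrm{lev}\Big(a_i\ \Big|\ \sum_{l\prec i}a_la_l^\top\Big).$$

The universal scores $\bar\pi_i$ depend only on the features. They dominate the scores of every kernel at every scale.

**Lemma 5.** *For every kernel and every $\kappa>0$,*

$$\sum_i\pi_i(\kappa)\le d,\qquad \pi_i(\kappa)\le\bar\pi_i,\qquad \sum_i\bar\pi_i\le d\log(en/d).$$

## 5 Two-Round Labeling Algorithm

The first round examines all levels at low accuracy. The second examines one level at high accuracy. Below, $c_0$ is a sufficiently small absolute constant and $C_0$ is a sufficiently large one.

### 5.1 Sampling Step

To *sample at rates* $p=(p_i)$, draw independent counts $N_i\sim\mathrm{Poisson}(p_i)$ and read $b_i$ whenever $N_i>0$. This reads at most $\sum_ip_i$ labels in expectation. With $u_i=N_i/p_i$, define

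$$\tilde F(w)=\sum_iu_i\,\sigma(f_i(w)),\qquad \tilde G(\Delta)=\sum_iu_i\,\rho(a_i^\top\Delta).$$

For an accuracy $\eta\in(0,1/2]$, put $K=\lceil\log_2(128d/\eta)\rceil$ and $\lambda=C_0\eta^{-2}\log^6(2d/\eta)$. The rates for level $s$ and the universal rates are

$$p_i(s,\eta)=2\lambda\sum_{k=0}^K\pi_i(2^{2-k}s),\qquad \bar p_i(\eta)=2\lambda(K+1)\,\bar\pi_i.$$

By Lemma 5, $\bar p_i(\eta)\ge p_i(s,\eta)$ for every $s$, and

$$\sum_ip_i(s,\eta)=O\Big(\frac d{\eta^2}\log^7\frac{2d}\eta\Big),\qquad \sum_i\bar p_i(\eta)=O\Big(\frac d{\eta^2}\log^7\frac{2d}\eta\,\log\frac{en}d\Big). \tag{8}$$

### 5.2 Level Update

The loss observed in the first round sets the level of the second.

> **Algorithm 1: Two-Round Labeling**
>
> 1. *First round.* Sample at rates $\bar p\big(c_0\sqrt\varepsilon/\log(2/\varepsilon)\big)$ to obtain $\tilde F_1$. Let $w_1$ minimize $\tilde F_1$.
> 2. *Level update.* Set $\hat s=32\,\tilde F_1(w_1)$. If $\hat s=0$, return $w_1$.
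> 3. *Second round.* Sample afresh at rates $p(\hat s,c_0\varepsilon)$ to obtain $\tilde F_2$.
> 4. Return a minimizer of $\tilde F_2(w)$ subject to $G(w-w_1)\le\hat s$.

**Remark 6 (Unseen Outliers).** The level $\hat s$ need not estimate $\mathrm{OPT}$, because most of the loss may lie on rows that the first round missed. We prove a weaker statement that suffices: either $w_1$ is already accurate, or $w^*$ satisfies the constraint in step 4.

**Remark 7 (Running Time).** Our bounds count labels. By a Chernoff bound, averaging over $O(n\log n)$ random orders estimates every $\bar\pi_i+1/n$ within a factor of two. The one-round algorithm below therefore needs only polynomial-time preprocessing and, for convex $\rho$ such as Huber's, one convex program. Tukey regression is NP-hard even when all labels are known (Clarkson et al., 2019).

## 6 Theoretical Analysis

### 6.1 Sampling Error at One Level

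Few labels cannot reveal the value of $F$, but they can reveal its differences. Define

$$\mathrm{Err}(w_0,s)=\sup_{w:\,G(w-w_0)\le s}\big|\tilde F(w)-\tilde F(w_0)-F(w)+F(w_0)\big|.$$

**Theorem 8 (Sampling at One Level).** *Fix a kernel, the labels, a model $w_0$ and a level $s>0$. Sampling at any rates $p_i\ge p_i(s,\eta)$ gives*

$$\mathbb E\,\mathrm{Err}(w_0,s)\le\eta\sqrt{s\,(s+F(w_0))},\qquad \mathbb E\sup_{G(\Delta)\le s}|\tilde G(\Delta)-G(\Delta)|\le\eta s.$$

The error grows only as $\sqrt{F(w_0)}$. This is what lets the first round of Algorithm 1 work at accuracy about $\sqrt\varepsilon$.

### 6.2 Upper Bounds on the Number of Labels

The next two theorems hold for every robust loss kernel, with absolute constants.

**Theorem 9 (One Round).** *Sample at rates $\bar p(c_0\varepsilon)$ and let $\hat w$ minimize $\tilde F$. Then (5) holds with probability at least $0.9$. The expected number of labels is*

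$$O\Big(\frac d{\varepsilon^2}\,\Lambda^7\log\frac{en}d\Big).$$

**Theorem 10 (Two Rounds).** *Algorithm 1 achieves (5) with probability at least $0.9$. The expected number of labels is*

$$O\Big(\frac d{\varepsilon^2}\,\Lambda^7+\frac d\varepsilon\,\Lambda^9\log\frac{en}d\Big).$$

Aborting at ten times these bounds gives worst-case label counts and success probability at least $0.8$.

Talak et al. (2025) tune the scale $c$ of the kernel $c\,\sigma(\cdot/c)$ so that the mean weight equals a prescribed inlier fraction $\zeta$. A rule of this kind fixes the level in advance. Let $F_c(w)=\sum_i\sigma(f_i(w)/c)$ and $n_O=(1-\zeta)n$. For the Welsch kernel, $F_c(w)\le n_O$ says exactly that the mean weight is at least $\zeta$. Minimizing $c$ under this constraint is S-estimation (Rousseeuw & Yohai, 1984).

**Corollary 11 (Prescribed Inlier Fraction).** *Let $\sigma\le1$ and $\zeta\in(0,1)$. There is a non-adaptive algorithm that reads $O\big(\varepsilon^{-2}(d\Lambda^7+\frac1{1-\zeta})\big)$ labels in expectation and returns $\hat w$ with the following property. For each fixed $c$ with $\min_wF_c(w)\le n_O$, we have $F_c(\hat w)\le(1+\varepsilon)n_O$ with probability at least $0.9$. The algorithm is not given $c$.*

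### 6.3 Matching Lower Bounds

**Assumption 12 (At Most Linear Growth).** There is $B>0$ such that $\rho(2t)\le2\rho(t)+B$ for all $t\ge0$.

**Remark 13 (Scope).** Every kernel in Table 2 satisfies Assumption 12 with $B=2$. Only the lower bounds use this assumption.

**Theorem 14 (Lower Bounds).** *Let $\sigma$ satisfy Assumption 12. There are $c_\sigma,\varepsilon_\sigma>0$ such that, for all $d\ge1$, $\varepsilon\le\varepsilon_\sigma$ and $n\ge(2d/\varepsilon)^{12}$,*

$$Q_{\rm ad}\ge c_\sigma\Big(\frac d{\varepsilon^2}+\frac{d\log n}{\varepsilon\Lambda}\Big),\qquad Q_{\rm na}\ge c_\sigma\,\frac{d\log n}{\varepsilon^2\Lambda}.$$

In this range, Theorems 9, 10 and 14 give

$$Q_{\rm ad}=\tilde\Theta\Big(\frac d{\varepsilon^2}+\frac{d\log n}\varepsilon\Big),\qquad Q_{\rm na}=\tilde\Theta\Big(\frac{d\log n}{\varepsilon^2}\Big).$$

**Remark 15 (Why Adaptivity Helps).** These losses are quadratic near zero and at most linear far away. A design can therefore contain about $\log n/\Lambda$ groups of rows per coordinate, each dominating $G$ at its own scale. Detecting that a group matters takes about $1/\varepsilon$ labels. Resolving a near tie inside it takes about $1/\varepsilon^2$. A non-adaptive algorithm must pay the larger price in every group. For $n=\lceil e^{1/\varepsilon}\rceil$ and fixed $d$, the two complexities are $\tilde\Theta(\varepsilon^{-2})$ and $\tilde\Theta(\varepsilon^{-3})$.

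## 7 Related Work

### 7.1 Active Regression

Chen & Price (2019) settled least squares. Chen & Dereziński (2021) and Parulekar et al. (2021) obtained $\tilde\Theta(d/\varepsilon^2)$ for the absolute loss. Their biased-coin lower bound transfers to the Huber loss by scaling, and it is the model for one of our two constructions. The closest work is Musco et al. (2022), who treat all $\ell_p$ losses and prove the M-estimator bounds in Table 1. We follow these papers in preserving differences of the objective. Localizing around a preliminary solution is also standard in active classification (Hanneke, 2014).

Musco et al. further show that the total sensitivity of the Huber and Tukey losses grows with $n$. That limits methods based on sensitivity sampling. *Theorem 14 shows that the growth is unavoidable for every algorithm.*

### 7.2 Sparsification of Robust Objectives

When all labels are known, one can seek a small weighted subset that preserves $F$. Clarkson et al. (2019) study this for the Tukey loss. Jambulapati et al. (2024) obtain size nearly linear in $d$ for the Huber loss, using leverage scores under multiscale weights. For the Tukey loss, their dependence on $d$ is $d^{1+o(1)}$, under polynomial bounds on the features and the model. Reis & Rothvoss (2026) obtain linear-size $\ell_1$ sparsifiers. *Sparsifying (2) by these results uses the labels as part of the input, whereas our rows are chosen before their labels are seen.*

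### 7.3 Random Weights and Leverage Scores

Palmer et al. (2005) relate variational representations such as (3) to scale mixtures such as (7). Random row weights have been used to embed $\ell_p$ and Orlicz norms (Woodruff & Zhang, 2013; Andoni et al., 2018). Leverage scores relative to a random subsample appear in Cohen et al. (2015), and relative to earlier rows in Cohen et al. (2016). Musco et al. (2022) bound sensitivities through random hashing. Our grouping of rows by scale follows the edge strengths of Benczúr & Karger (1996), and our self-bounding use of chaining follows Rudelson & Vershynin (2008). *The new ingredient is a covering bound for unbounded level sets (Lemma 18), obtained from weights generated by the kernel's own outlier process.*

## 8 Conclusion

Viewing a robust loss as reweighted least squares tells us which labels to read. This determines the adaptive and non-adaptive label complexities of the common M-estimators, up to powers of $\log(2d/\varepsilon)$. We have not optimized those powers. Removing them remains open, as do tight bounds for kernels outside Assumption 12.

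## A Proofs of Lemmas 3 and 5

**Proof of Lemma 3.** Integration by parts gives $\mu(d\tau)=-\tau\,d\sigma'(\tau)$. Since $\sigma'(\infty)=0$, Fubini's theorem gives

$$\sigma(x)=\int_0^x\sigma'(y)\,dy=\int\min\{x,\tau\}\,(-d\sigma'(\tau)),$$

which is (6). The Laplace functional of a Poisson process gives

$$-\kappa\log\mathbb E\,e^{-U^{(\kappa)}x}=\int(1-e^{-x/\tau})\,\mu(d\tau).$$

Now (7) follows from $(1-1/e)\min\{y,1\}\le1-e^{-y}\le\min\{y,1\}$. Letting $x\downarrow0$ shows that $U^{(\kappa)}$ is finite almost surely. ∎

**Proof of Lemma 5.** The leverage scores sum to at most $d$ for every value of the weights, which gives the first claim.

Order the rows by decreasing $U_i$, breaking ties uniformly at random. This order is uniform, and $\sum_{l\ne i}U_la_la_l^\top\succeq U_i\sum_{l\prec i}a_la_l^\top$. The second claim follows from (4).

By symmetry, the row in position $t$ has expected leverage at most $\min\{1,d/t\}$ among the first $t$ rows. Summing over $t$ gives the third claim. ∎

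## B Preliminary Lemmas

Here $C$ denotes an absolute constant that may change from line to line. We use four standard facts. For the first, see Last & Penrose (2017). For the next two, see Ledoux & Talagrand (1991).

- *Mecke's formula.* If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$ and $g\ge0$, then $\mathbb E\sum_{\omega\in\Pi}g(\omega,\Pi-\delta_\omega)=\int\mathbb E\,g(\omega,\Pi)\,\nu(d\omega)$.
- *Dual Sudakov inequality.* If $\|c_1\|,\dots,\|c_m\|\le1$, a Euclidean ball of radius $R$ is covered by at most $\exp(CR^2\delta^{-2}\log(2m))$ translates of $\{y:\max_j|c_j^\top y|\le\delta\}$.
- *Dudley's inequality.* Let $0\in Y\subset\mathbb R^m$ have Euclidean covering numbers $\mathcal N(t)$ and diameter at most $R$. For uniform signs $\theta$ and $0<t_0\le R$, we have $\mathbb E\sup_{y\in Y}|\theta^\top y|\le C\sqrt m\,t_0+C\int_{t_0}^R\sqrt{\log(2\mathcal N(t))}\,dt$.
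- *Sign patterns.* Any $N$ affine functions on $\mathbb R^t$ realize at most $(2N+1)^t$ patterns in $\{-,0,+\}^N$.

**Lemma 16.**

1. *For all $w,w'$, we have $\tilde G(w-w')\le2\tilde F(w)+2\tilde F(w')$.*
2. *Call a sample $s$-faithful if $|\tilde G-G|\le s/2$ on $\{G\le s\}$. For such a sample, $G(\Delta)\ge s$ implies $\tilde G(\Delta)\ge s/2$.*
3. *The minima of $F$ and $\tilde F$ are attained, also under a constraint $G(w-w_1)\le s$.*

*Proof.* (1) Concavity and $\sigma(0)=0$ give $\rho(x-y)\le\sigma(2x^2+2y^2)\le2\rho(x)+2\rho(y)$.

(2) Choose $t\in(0,1]$ with $G(t\Delta)=s$. Then $\tilde G(\Delta)\ge\tilde G(t\Delta)\ge s/2$.

(3) From any sequence $w_t$, extract a subsequence along which each $a_i^\top w_t$ converges in $[-\infty,\infty]$. Linear subspaces are closed, so some $w$ realizes all the finite limits. Since $\rho(t)$ is continuous and nondecreasing in $|t|$, we get $\rho(a_i^\top w-y)\le\lim_t\rho(a_i^\top w_t-y)$ for all $i$ and $y$. Apply this to a minimizing sequence. ∎

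**Virtual rows.** Fix $w_0$ and $s$. Let $\mathcal B=\{G\le s\}$ and $\psi(x)=\min\{x^2,1\}$. Equip $\Omega=\{i:a_i\ne0\}\times(0,\infty)$ with the product $\nu$ of counting measure and $\mu$. For $\omega=(i,\tau)$, put

$$v_\omega=\frac{a_i}{\sqrt\tau},\qquad r_\omega=\frac{a_i^\top w_0-b_i}{\sqrt\tau},\qquad h_\omega(\Delta)=\min\{|v_\omega^\top\Delta+r_\omega|,1\},$$

and $\varphi_\omega(\Delta)=h_\omega(\Delta)^2-h_\omega(0)^2$. By (6),

$$G(\Delta)=\int\psi(v_\omega^\top\Delta)\,d\nu,\qquad F(w_0+\Delta)-F(w_0)=\int\varphi_\omega(\Delta)\,d\nu,\qquad \int\psi(r_\omega)\,d\nu\le F(w_0). \tag{9}$$

Let $\Pi_\kappa$ be a Poisson process on $\Omega$ with intensity $\nu/\kappa$. Its matrix $H_\kappa=\sum_{\omega\in\Pi_\kappa}v_\omega v_\omega^\top$ is the matrix $\sum_iU_ia_ia_i^\top$ of Definition 4. Set $\xi_\kappa(\omega)=\mathbb E\,\mathrm{lev}(v_\omega\mid H_\kappa)$, which is positive. The leverage score of $\sqrt{U_i}\,a_i$ is the sum of $v_\omega^\top H_\kappa^+v_\omega$ over the points $\omega=(i,\tau)$ of $\Pi_\kappa$. Mecke's formula therefore gives

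$$\pi_i(\kappa)=\frac1\kappa\int\xi_\kappa(i,\tau)\,\mu(d\tau),\qquad \int\xi_\kappa\,d\nu\le d\kappa. \tag{10}$$

**Lemma 17.** *For all $\Delta\in\mathcal B$ and $\omega\in\Omega$, we have $\psi(v_\omega^\top\Delta)\le3\,\xi_{4s}(\omega)$.*

*Proof.* The sum $\sum_{\omega'\in\Pi_{4s}}\psi(v_{\omega'}^\top\Delta)$ has mean at most $1/4$, so it is below $1$ with probability at least $3/4$. In that case no term is truncated, and $\Delta^\top H_{4s}\Delta<1$. With $x=v_\omega^\top\Delta$, (4) then gives $\mathrm{lev}(v_\omega\mid H_{4s})\ge x^2/(1+x^2)\ge\psi(x)/2$. Hence $\xi_{4s}(\omega)\ge\frac38\psi(x)$. ∎

Given points $\omega_1,\dots,\omega_m$, we abbreviate the subscript $\omega_j$ to $j$.

**Lemma 18 (Covering).** *Let $\kappa\le4s$. Suppose that points $\omega_1,\dots,\omega_m$ and numbers $\alpha_j$ satisfy*

$$\xi_\kappa(\omega_j)\le\alpha_j\le\tfrac18,\qquad \sup_{\Delta\in\mathcal B}\psi(v_j^\top\Delta)\le8\alpha_j. \tag{11}$$

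*Let $D(\Delta,\Delta')=\max_j|h_j(\Delta)-h_j(\Delta')|/\sqrt{\alpha_j}$. Then $\mathcal B$ has $D$-diameter at most $6$. For $0<\delta\le6$, every $\delta$-separated set $\mathcal P\subset\mathcal B$ satisfies*

$$\log|\mathcal P|\le C\,\frac s\kappa\,\frac{\log^2(2dm)}{\delta^2}.$$

*Proof.* For $\Delta\in\mathcal B$,

$$|h_j(\Delta)-h_j(0)|\le\psi(v_j^\top\Delta)^{1/2}\le3\sqrt{\alpha_j}, \tag{12}$$

which bounds the diameter. We may assume that $\mathcal P$ is finite and nonempty.

*Step 1: a weighted problem that controls the $m$ rows.* Let $\Pi$ be the union of $L=\lceil\log_2(8m)\rceil$ independent copies of $\Pi_\kappa$, and let $H$ be its matrix. By Markov's inequality, each copy gives $v_j$ leverage at most $2\alpha_j$ with probability at least $1/2$. So with probability at least $7/8$, we have $\mathrm{lev}(v_j\mid H)\le2\alpha_j$ for all $j$. By (4) and $\alpha_j\le1/8$, this implies $v_jv_j^\top\preceq3\alpha_jH$.

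*Step 2: compression.* We apply the sketch of Clarkson & Woodruff (2013), with the second-moment analysis of Nelson & Nguyễn (2013). Independently send each point of $\Pi$ to one of $M=64d^2$ uniformly random buckets, with a uniformly random sign. Let $z_l$ be the signed sum of the vectors $v_\omega$ in bucket $l$. These sums converge almost surely because $\operatorname{tr}H<\infty$. Let $Z$ have rows $z_l^\top$.

Condition on $\Pi$, and use coordinates in which $H$ is the identity on its range. Then

$$\mathbb E\|Z^\top Z-H\|_F^2\le\frac1M\sum_{\omega,\omega'\in\Pi}\big(\|v_\omega\|^2\|v_{\omega'}\|^2+(v_\omega^\top v_{\omega'})^2\big)\le\frac{d^2+d}M\le\frac1{32}.$$

Thus $Z^\top Z\succeq H/2$ with probability at least $7/8$. Together with Step 1, this gives $v_jv_j^\top\preceq6\alpha_jZ^\top Z$ for all $j$ with probability at least $3/4$. In that case there are vectors $c_j\in\mathbb R^M$ with

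$$v_j=Z^\top c_j,\qquad \|c_j\|^2\le6\alpha_j\qquad(j=1,\dots,m). \tag{13}$$

*Step 3: one matrix $Z$ serves half of $\mathcal P$.* For random signs, $\mathbb E\,\psi(\sum_l\pm x_l)\le\sum_l\psi(x_l)$. This is immediate if some $|x_l|\ge1$, and otherwise follows from the second moment. By (9), each $\Delta\in\mathcal B$ therefore satisfies $\mathbb E\sum_l\psi(z_l^\top\Delta)\le Ls/\kappa$.

Put $t=\lceil4Ls/\kappa\rceil\le8Ls/\kappa$. For each $\Delta\in\mathcal P$, with probability at least $1/2$, both (13) and

$$\sum_{l=1}^M\psi(z_l^\top\Delta)\le t \tag{14}$$

hold. By averaging, we can fix $Z$ so that (13) holds and (14) holds for at least half of $\mathcal P$.

*Step 4: counting.* If (14) holds, then $Z\Delta=y'+y''$, where $\|y'\|^2\le t$ and $y''$ has at most $t$ nonzero entries. Indeed, let $y''$ contain the entries of magnitude greater than one. We describe $\Delta$ by three items.

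The first is a point $y_0$ with $|c_j^\top(y'-y_0)|\le\delta\sqrt{\alpha_j}/4$ for all $j$. By the dual Sudakov inequality, it can be taken from a fixed set of size $\exp(Ct\delta^{-2}\log(2m))$.

The second is the support of $y''$, which has at most $(M+1)^t$ values.

For the third, let $g_j=\min\{|c_j^\top(y_0+y'')+r_j|,1\}$. Then $|g_j-h_j(\Delta)|\le\delta\sqrt{\alpha_j}/4$, and so $|g_j-h_j(0)|\le5\sqrt{\alpha_j}$ by (12). Record which of the inequalities

$$g_j\ge h_j(0)+k\delta\sqrt{\alpha_j}/4,\qquad j\le m,\quad k\in\mathbb Z,\quad |k|\le\lceil20/\delta\rceil,$$

are true. Given the first two items, each inequality is constant or is determined by the signs of two affine functions of $y''$, which has at most $t$ free coordinates. So there are at most $(Cm/\delta)^t$ records.

Two points with the same description are at distance at most $3\delta/4$, so they cannot both be in $\mathcal P$. Hence $\log(|\mathcal P|/2)\le Ct\delta^{-2}\log(2dm)$. The bound on $t$ completes the proof. ∎

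## C Proof of Theorem 8

The second inequality is the first one for the labels $b_i=a_i^\top w_0$. We prove the first, writing $R=F(w_0)$.

**Classes.** Let $\kappa_k=2^{2-k}s$ for $0\le k\le K$. Put $\omega$ in the class $\Omega_k$ if $k$ is the first index with $\xi_{\kappa_k}(\omega)\le1/8$. Put it in $\Omega_\infty$ if there is no such index. By (9), $\mathrm{Err}(w_0,s)\le E_\infty+\sum_{k=0}^KE_k$, where

$$E_k=\sup_{\Delta\in\mathcal B}\Big|\int_{\Omega_k}(u_i-1)\,\varphi_{(i,\tau)}(\Delta)\,d\nu\Big|.$$

By (10), $\nu(\Omega_\infty)\le8d\kappa_K\le\eta s/4$. Since $|\varphi_\omega|\le1$ and $\mathbb E|u_i-1|\le2$, we get $\mathbb EE_\infty\le\eta s/2$.

Now fix $k\le K$ and write $\kappa=\kappa_k$. On $\Omega_k$, define $\alpha(\omega)=\xi_{\kappa_0}(\omega)$ if $k=0$, and $\alpha(\omega)=1/8$ otherwise. Condition (11) holds on $\Omega_k$: use Lemma 17 if $k=0$, and $\psi\le1$ otherwise. For $k\ge1$, we also have $\alpha/\kappa\le2\xi_{\kappa_{k-1}}/\kappa_{k-1}$ on $\Omega_k$.

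Let $\nu'$ be the measure $(\lambda\alpha/\kappa)\,\nu$ restricted to $\Omega_k$. By (10), its total mass is at most $2\lambda d$, and its mass on row $i$ is at most $p_i$.

**Passing to a sample of virtual rows.** Independently for each of the $N_i$ copies of row $i$, draw a mark $\tau$ from the sub-probability measure $\nu'(\{i\}\times\cdot)/p_i$, and discard the copy with the remaining probability. The marked copies $\omega_1,\dots,\omega_m$ form a Poisson process with intensity $\nu'$. Put

$$\gamma_j=\frac\kappa{\lambda\alpha(\omega_j)},\qquad X(\Delta)=\sum_j\gamma_j\varphi_j(\Delta).$$

The conditional mean of $X(\Delta)$ given the counts is $\int_{\Omega_k}u_i\varphi_{(i,\tau)}(\Delta)\,d\nu$. By Jensen's inequality,

$$\mathbb EE_k\le\mathbb E\sup_{\mathcal B}|X-\mathbb EX|\le2\,\mathbb E\sup_{\Delta\in\mathcal B}\Big|\sum_j\theta_j\gamma_j\varphi_j(\Delta)\Big|, \tag{15}$$

where the $\theta_j$ are independent uniform signs. For the last step, subtract an independent copy of $X$. The difference is a randomly signed sum over a Poisson process of intensity $2\nu'$. It thus has the law of a sum of two independent copies of the signed process in (15).

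**Chaining.** Condition on the points, and let $W=\sup_{\mathcal B}\sum_j\gamma_jh_j(\Delta)^2$. Factoring the difference of squares gives

$$\sum_j\gamma_j^2\big(\varphi_j(\Delta)-\varphi_j(\Delta')\big)^2\le D(\Delta,\Delta')^2\,\frac\kappa\lambda\sum_j\gamma_j\big(h_j(\Delta)+h_j(\Delta')\big)^2\le\frac{4\kappa W}\lambda\,D(\Delta,\Delta')^2.$$

For $m\ge1$, apply Dudley's inequality down to $D$-scale $m^{-1/2}$, with Lemma 18. Since $s/\kappa\ge1/4$, the expectation over the signs in (15) is at most

$$C\sqrt{\frac{\kappa W}\lambda}\Big(1+\sqrt{\frac s\kappa}\,\log(2dm)\int_{m^{-1/2}}^6\frac{d\delta}\delta\Big)\le C\log^2(2dm)\sqrt{\frac{sW}\lambda}.$$

For $m=0$ it is zero. We have $\mathbb Em\le2\lambda d$, and $\log^4(e^3+x)$ is concave for $x\ge0$. The Cauchy-Schwarz and Jensen inequalities give

$$\mathbb E\sup_{\mathcal B}|X-\mathbb EX|\le\beta\sqrt{s\,\mathbb EW},\qquad \beta=\frac{C\log^2(2d\lambda)}{\sqrt\lambda}. \tag{16}$$

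For $C_0$ large enough, $\beta\le\eta/(6(K+1))\le1$.

**Bounding $W$.** Let $W_0=\sup_{\mathcal B}\sum_j\gamma_j\psi(v_j^\top\Delta)$. It is integrable, because $W_0\le8\kappa m/\lambda$ by (11). The classes and the process do not depend on the labels, so (16) also applies with every $r_\omega=0$. In that case $W=W_0=\sup_{\mathcal B}X$ and $\mathbb EX(\Delta)\le s$. Hence

$$\mathbb EW_0\le s+\beta\sqrt{s\,\mathbb EW_0},$$

which implies $\mathbb EW_0\le4s$.

For general labels, $h_j(\Delta)^2\le2\psi(v_j^\top\Delta)+2\psi(r_j)$, so (9) gives $\mathbb EW\le8s+2R$. By (15) and (16), $\mathbb EE_k\le3\beta\sqrt{s(s+R)}$. Summing over the classes,

$$\mathbb E\,\mathrm{Err}(w_0,s)\le\frac{\eta s}2+3(K+1)\beta\sqrt{s(s+R)}\le\eta\sqrt{s(s+R)}.\qquad∎$$

## D Proof of Theorem 9

The label count is (8). Let $\eta=c_0\varepsilon$. Theorem 8 applies at every level $s$. In particular, the sample is $s$-faithful with probability at least $1-2\eta$.

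Suppose $\mathrm{OPT}>0$, and let $s=1000\,\mathrm{OPT}$. For small $c_0$, Markov's inequality shows that each of the following fails with probability at most $0.01$:

- $\tilde F(w^*)\le100\,\mathrm{OPT}$;
- the sample is $s$-faithful;
- $\mathrm{Err}(w^*,s)\le\varepsilon\,\mathrm{OPT}$.

Assume all three. By Lemma 16, $\tilde G(\hat w-w^*)\le4\tilde F(w^*)<s/2$, and therefore $G(\hat w-w^*)<s$. Since $\tilde F(\hat w)\le\tilde F(w^*)$, we conclude that $F(\hat w)-\mathrm{OPT}\le\mathrm{Err}(w^*,s)\le\varepsilon\,\mathrm{OPT}$.

Suppose $\mathrm{OPT}=0$. Then $F(w)=G(w-w^*)$ and $\tilde G(\hat w-w^*)=0$. For each $s>0$, Lemma 16 gives $F(\hat w)<s$ with probability at least $1-2\eta$. Letting $s\downarrow0$ shows that $F(\hat w)=0$ with probability at least $1-2\eta$. ∎

## E Proof of Theorem 10

The label count is again (8). If $\mathrm{OPT}=0$, then $\hat s=0$, and the last paragraph of Appendix D applies to $w_1$. Assume $\mathrm{OPT}>0$.

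**First round.** Let $s_j=1000\cdot2^{-j}\,\mathrm{OPT}$, and let $J=O(\log(2/\varepsilon))$ be the first index with $s_J\le\varepsilon\,\mathrm{OPT}$. Consider the event that $\tilde F_1(w^*)\le100\,\mathrm{OPT}$ and that, for every $0\le j\le J$, the first sample is $s_j$-faithful and satisfies

$$\mathrm{Err}(w^*,s_j)\le\tfrac1{32}\sqrt{\varepsilon s_j\,\mathrm{OPT}}.$$

Let $\eta_1=c_0\sqrt\varepsilon/\log(2/\varepsilon)$. Theorem 8 gives $\mathbb E\,\mathrm{Err}(w^*,s_j)\le32\eta_1\sqrt{s_j\,\mathrm{OPT}}$. So the event fails with probability at most

$$0.01+(J+1)\,\eta_1\big(2+1024/\sqrt\varepsilon\big)\le0.02.$$

Assume that it holds. Then $\hat s\le3200\,\mathrm{OPT}$, and $G(w_1-w^*)<s_0$ as in Appendix D. Let $j\le J$ be the largest index with $G(w_1-w^*)\le s_j$. Then

$$\big[F(w_1)-\mathrm{OPT}\big]+\big[\tilde F_1(w^*)-\tilde F_1(w_1)\big]\le\tfrac1{32}\sqrt{\varepsilon s_j\,\mathrm{OPT}}. \tag{17}$$

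Both brackets are nonnegative. In particular, $F(w_1)\le2\,\mathrm{OPT}$.

If $j=J$, then (17) gives $F(w_1)\le(1+\varepsilon/32)\,\mathrm{OPT}$.

If $j<J$, then $G(w_1-w^*)>s_{j+1}$ and $s_j>\varepsilon\,\mathrm{OPT}$. Lemma 16 and (17) give

$$\frac{s_j}4\le\tilde G(w_1-w^*)\le2\tilde F_1(w_1)+2\tilde F_1(w^*)\le4\tilde F_1(w_1)+\frac{s_j}{16}.$$

Hence $G(w^*-w_1)\le s_j\le\hat s$.

In both cases, some $w^\circ$ with $G(w^\circ-w_1)\le\hat s$ has $F(w^\circ)\le(1+\varepsilon/2)\,\mathrm{OPT}$. If $\hat s=0$, only the first case is possible, and returning $w_1$ is correct.

**Second round.** Condition on the first round, with $\hat s>0$. By Theorem 8, the second sample has $\mathbb E\,\mathrm{Err}(w_1,\hat s)\le3202\,c_0\varepsilon\,\mathrm{OPT}$. For small $c_0$, this error is at most $\varepsilon\,\mathrm{OPT}/4$ with probability at least $0.99$. The output $\hat w$ has $\tilde F_2(\hat w)\le\tilde F_2(w^\circ)$, so

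$$F(\hat w)\le F(w^\circ)+2\,\mathrm{Err}(w_1,\hat s)\le(1+\varepsilon)\,\mathrm{OPT}.\qquad∎$$

## F Proof of Corollary 11

The function $F_c$ is the objective (2) for the data $(a_i/\sqrt c,\,b_i/\sqrt c)$. This rescaling does not change the scores, so the same rates serve every $c$.

Let $s=12n_O$, and sample at rates $p_i=p_i(s,c_0\varepsilon)+1600/(\varepsilon^2n_O)$. Their sum is as claimed. Return a minimizer $\hat w$ of

$$\tilde c(w)=\inf\{c>0:\tilde F_c(w)\le(1+\varepsilon/4)\,n_O\}.$$

A minimizer exists by the argument for part 3 of Lemma 16.

Fix $c$ and $w^\circ$ with $F_c(w^\circ)\le n_O$, and work with the rescaled data. Since $\sigma\le1$, the variance of $\tilde F_c(w^\circ)$ is at most $\varepsilon^2n_O^2/1600$. By Chebyshev's inequality and Theorem 8, with probability at least $0.9$ the sample is $s$-faithful and

$$|\tilde F_c(w^\circ)-F_c(w^\circ)|\le\varepsilon n_O/4,\qquad \mathrm{Err}(w^\circ,s)\le\varepsilon n_O/2.$$

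Then $\tilde c(\hat w)\le\tilde c(w^\circ)\le c$. As $\tilde F_c$ is continuous and nonincreasing in $c$, we get $\tilde F_c(\hat w)\le(1+\varepsilon/4)n_O$. Lemma 16 gives $\tilde G(\hat w-w^\circ)\le5n_O<s/2$, and so $G(\hat w-w^\circ)<s$. Finally,

$$F_c(\hat w)\le\tilde F_c(\hat w)+F_c(w^\circ)-\tilde F_c(w^\circ)+\mathrm{Err}(w^\circ,s)\le(1+\varepsilon)\,n_O.\qquad∎$$

## G Proof of Theorem 14

In this appendix, constants may depend on $\sigma$, and $\varepsilon$ is small in terms of $\sigma$. We always have $\rho(t)\le t^2$. Assumption 12 gives $\rho(2^k)+B\le2^k(1+B)$ for $k\ge0$. Hence $\rho(t)\le B'|t|$ for all $t$, with $B'=2(1+B)$.

### G.1 The Design

Let $q=\lceil d/\varepsilon^4\rceil$, and let $L$ be the largest integer with $2dq^{3L}\le n$. The condition $n\ge(2d/\varepsilon)^{12}$ gives $L\ge1$ and $L=\Omega(\log n/\Lambda)$.

For each coordinate $l\le d$ and each $1\le j\le L$, create a *group* $(l,j)$ of $q^{3j}$ rows, all equal to $q^{-2j}$ times the $l$-th unit vector. The remaining rows are zero. Labels are zero unless stated otherwise.

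If $w_l=q^{2j}x$, the rows of group $(l,j)$ predict $x$. With zero labels, the other groups of coordinate $l$ cost at most

$$\sum_{k<j}q^{3k}B'|x|\,q^{2(j-k)}+\sum_{k>j}q^{3k}x^2q^{4(j-k)}\le q^{3j}\cdot\frac{2(B'|x|+x^2)}q. \tag{18}$$

### G.2 Finding the Relevant Group

We show that $Q_{\rm ad}\ge dL/(195\varepsilon)$.

Fix $t_0\in(0,1]$ with $\sigma'\ge1/2$ on $[0,t_0^2]$. Choose a group $(l,j)$ uniformly, and write $N=q^{3j}$. Give the label $t_0$ to a uniformly random set of $\beta N$ of its rows, where $\beta=\lceil64\varepsilon N\rceil/N\in[64\varepsilon,65\varepsilon]$. Then $0<F(0)\le\beta Nt_0^2$.

Take $x=\beta t_0/8$, set $w_l=q^{2j}x$, and set the other coordinates to zero. We have $\rho(t_0)-\rho(t_0-x)\ge t_0x/2$. By (18),

$$F(0)-F(w)\ge Nx\Big(\frac{\beta t_0}2-x-\frac{2(B'+1)}q\Big)\ge\frac{N\beta^2t_0^2}{32}\ge2\varepsilon F(0).$$

So the output $0$ violates (5) on every such instance. For $b=0$, it is the only valid output.

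Run an algorithm with $Q$ queries on both label vectors, using the same random coins. The outputs must differ with probability at least $1/3$. They can differ only if the run on $b=0$ queries a relabeled row, which has probability at most $65\varepsilon Q/(dL)$. The claim follows.

### G.3 Constructing a Near Tie

For $T>0$ and $|\beta|\le1$, define

$$g_\beta(x)=\frac{1+\beta}2\,\rho(T-x)+\frac{1-\beta}2\,\rho(T+x),\qquad m_0=\min_xg_0(x)\ge\frac{\rho(T)}2.$$

Each $g_\beta$ has a minimizer in $[-T,T]$. If $\beta\ge0$ and $x\le0$, then $g_\beta(x)\ge g_0(x)\ge m_0$.

We claim that there is $c_1>0$ such that, for every small $\delta>0$, some $T\in[c_1,1/(c_1\delta)]$ satisfies

$$\min_xg_\beta(x)\le(1-c_1\delta)\,m_0\qquad\text{for all }\beta\in[\delta/2,1]. \tag{19}$$

Suppose first that $\rho$ is not convex. Being continuous, it is not midpoint convex, so some fixed $T>0$ has $m_0<\rho(T)$. Let $x_0\ge0$ minimize $g_0$. Then

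$$g_\beta(x_0)=m_0-\beta\big(\rho(T+x_0)-m_0\big)\le m_0-\frac\delta2\big(\rho(T)-m_0\big).$$

Suppose next that $\rho$ is convex. For $T\ge1$, we have $m_0=\rho(T)\ge T\rho(1)$. Take $T=\max\{1,2B/(\delta\rho(1))\}$. By Assumption 12,

$$g_\beta(T)\le(1-\delta/2)(m_0+B/2)\le(1-\delta/4)\,m_0.$$

This proves (19) in both cases.

### G.4 Resolving the Ties

Set $\delta=30\varepsilon/c_1$, take $T$ from (19), and fix $j\le L$. Draw $\theta\in\{\pm1\}^d$ uniformly. For each $l$, give group $(l,j)$ independent labels in $\{\pm T\}$ with mean $\theta_l\delta T$.

Write the empirical mean of these labels as $\theta_l\beta_lT$. By Chebyshev's inequality, all $\beta_l\ge\delta/2$ with probability at least $1-4d/(\delta^2q^3)\ge0.99$. Assume this event.

Group $(l,j)$ costs $q^{3j}g_{\beta_l}(\theta_lq^{-2j}w_l)$. For $|x|\le T$, the right side of (18) is $q^{3j}\cdot O(\varepsilon^2)\le q^{3j}\varepsilon m_0$. Using $\min g_{\beta_l}\le m_0$, we obtain

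$$(1+\varepsilon)\,\mathrm{OPT}\le q^{3j}\Big(\sum_l\min g_{\beta_l}+3\varepsilon m_0d\Big).$$

Call coordinate $l$ *wrong* if $\theta_l\hat w_l\le0$. By (19), each wrong coordinate adds at least $q^{3j}c_1\delta m_0$ to the minimum cost of its group. So (5) allows at most $d/10$ wrong coordinates. For a correct algorithm, the expected fraction of wrong coordinates is therefore at most $1-0.9\,(2/3-0.01)<0.41$.

Let $M_l$ be the number of labels read in group $(l,j)$, and let $Q_j=\sum_l\mathbb EM_l$. Flipping $\theta_l$ changes the law of each of these labels by at most $4\delta^2$ in Kullback-Leibler divergence. Fix the other signs, and compare the transcripts under $\theta_l=1$ and $\theta_l=-1$. The chain rule and Pinsker's inequality, applied in both directions, bound their squared total variation distance by $2\delta^2\,\mathbb E[M_l\mid\theta_{-l}]$. Averaging over the other signs and over $l$, the expected fraction of wrong coordinates is at least

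$$\frac12\Big(1-\sqrt{2\delta^2Q_j/d}\Big).$$

Comparing the two bounds gives $Q_j\ge d/(200\delta^2)$.

For an adaptive algorithm, a single value of $j$ gives $Q_{\rm ad}=\Omega(d/\varepsilon^2)$. Together with G.2, this is the first bound of the theorem.

For a non-adaptive algorithm, the law of the queries does not depend on the labels, and the design is the same for every $j$. The inequalities $Q_j\ge d/(200\delta^2)$ therefore hold simultaneously for $j=1,\dots,L$. Summing them gives $Q_{\rm na}=\Omega(dL/\varepsilon^2)$, which is the second bound. ∎
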